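# An Elementary Proof of the Relative Error Expansions for Simulated Risk Measures under Geometric α-Mixing

Claude

*Autonomous unpublished manuscript*

The sample size needed to simulate value-at-risk or expected shortfall can be read off from an expansion of the estimator's relative error. Jiang and Kou obtained such expansions for stationary, geometrically α-mixing samples. They assume a finite moment of order greater than two, a negative quantile, and a density that is positive and Hölder continuous of index greater than 1/2 near that quantile. We give a short proof of their theorem under the same assumptions, with smaller remainders. No normal approximation is involved, and the only concentration result needed is Bernstein's inequality for the binomial distribution. The main step deletes a short window of observations to show that the sample quantile is nearly orthogonal to its Bahadur remainder.

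*Key words:* relative errors, value-at-risk, expected shortfall, geometric α-mixing, Bahadur representation.

## 1. Introduction

Value-at-risk (VaR) and expected shortfall (ES) are usually computed by simulating a model and sorting the output. The accuracy of the result is measured by its relative error (RE), the standard deviation of the estimator divided by the absolute value of its mean. An expansion of the RE tells the user when to stop the simulation, without repeating it many times.

Jiang and Kou (n.d., Theorem 1) supply these expansions for dependent samples. The leading terms are of order $n^{-1/2}$, and the remainders are $o(n^{-3/4})$ for VaR and $o(n^{-3/4+\epsilon})$ for ES. Their proof approximates the distribution of the sample quantile by a normal law and then integrates the tails. Yet the RE involves only two moments. We show that it is enough to compare the variance of each estimator with the variance of a sample average.

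### 1.1. The Setting and Our Contribution

We keep the assumptions of Jiang and Kou, which are listed in Appendix A: stationarity, geometric α-mixing, a moment of order $2+\delta$, and a positive Hölder density near a negative quantile. Joint densities need not exist, so ties are allowed. No lower bound on the long-run variances is imposed.

The paper makes two contributions. (1) We derive the expansions directly from the definition of α-mixing and the classical Bernstein inequality. No theorem about mixing sequences is quoted without proof. (2) The same argument improves the remainders. Up to logarithmic factors, they become $n^{-1}$ for ES and $n^{-(1+\kappa)/2}$ for VaR, where $\kappa\in(1/2,1]$ is the Hölder index; see Theorem 1 in Section 2.

### 1.2. Literature Review

The only earlier proof of the theorem known to us is that of Jiang and Kou. Table 1 compares it with ours. The comparison and theorem numbers refer to their manuscript; we have not consulted their related journal article (Jiang and Kou 2021).

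**Table 1** Technical comparison with Jiang and Kou

| | This paper | Jiang and Kou |
|---|---|---|
| Normal approximation | none | Berry–Esseen bound of Tikhomirov (1980) |
| Concentration | binomial Bernstein inequality | Merlevède, Peligrad and Rio (2009) |
| Higher moments of mixing sums | none | Yokoyama (1980) |
| Perturbed Gaussian integrals | none | extension of Liu and Yang (2012) |
| Long-run variance at a moving threshold | not needed | continuity estimate |
| Tails of the quantile | one use of Hölder's inequality | three ranges, the last split in two |
| VaR remainder | $O((n^{-1}\log^4n)^{(1+\kappa)/2})$ | $o(n^{-3/4})$ |
| ES remainder | $O(n^{-1}\log^4n)$ | $o(n^{-3/4+\epsilon})$ |

Our starting point is the linearization of the sample quantile due to Bahadur (1966). Lemmas 2 and 3 below follow his scheme of applying Bernstein's inequality on a grid. Babu and Singh (1978) proved an almost sure version under geometric α-mixing. For i.i.d. samples, Duttweiler (1973) computed the mean square of the remainder by first treating uniform variables, a reduction that we also use. Lahiri and Sun (2009) proved a Berry–Esseen theorem for quantiles of mixing samples, under additional approximate Markov and nondegeneracy conditions.

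Deleting the neighbors of a summand is a device familiar from Stein (1972). Closest to our use of it is Barber and Pananjady (2025), who exploit the stability of a quantile under deletion of a block to bound the coverage error of conformal prediction for β-mixing data; see also Jiang, Barber, Pananjady and Xie (2026). We apply deletion to the cross term in the variance of the quantile, and we round to a grid so that α-mixing suffices.

The remaining ingredients are also known. Splitting a dependent sum into residue classes appears in Hoeffding (1963). The covariance bound in Lemma 1 is a form of the inequality of Davydov (1968), proved by integrating over level sets as in Rio (1993). The passage from VaR to ES uses the function of Rockafellar and Uryasev (2002), as do Sun and Hong (2010) and Jiang and Kou.

Section 2 states the theorem and explains the argument, and Section 3 concludes. The assumptions are in Appendix A, and the complete proof is in the E-Companion that follows the references.

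## 2. Analysis of Relative Errors

Let $L$ be a profit with distribution function $F$ and density $f$, and fix $p\in(0,1)$. The VaR and ES are $v=\inf\{x:F(x)\ge p\}$ and $c=\mathbb E(L\mid L<v)$. For a sample $L_1,\dots,L_n$ with empirical distribution function $F_n$, their estimators are
$$
v_n=\inf\{x:F_n(x)\ge p\}=L_{(\lceil np\rceil)},\qquad c_n=v_n-\frac1{np}\sum_{i=1}^n(v_n-L_i)^+ .
$$
We write $\operatorname{sd}$ for standard deviation, so that $RE(\theta_n)=\operatorname{sd}(\theta_n)/|\mathbb E\theta_n|$. The mixing coefficient $\alpha(k)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $i$, all $A\in\sigma(L_j:j\le i)$ and all $B\in\sigma(L_j:j\ge i+k)$.

### 2.1. Expansions for Relative Errors

Put
$$
\begin{aligned}
\sigma_{n,v}^2&=p(1-p)+2\sum_{k=1}^{n-1}\operatorname{cov}\big(1_{\{L_1<v\}},1_{\{L_{k+1}<v\}}\big),\\
\sigma_{n,c}^2&=\operatorname{var}\big((v-L_1)^+\big)+2\sum_{k=1}^{n-1}\operatorname{cov}\big((v-L_1)^+,(v-L_{k+1})^+\big).
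\end{aligned}
$$
If a truncated sum of this kind is negative, its square root is read as zero. Let $\kappa=\min\{1/2+\delta_0,1\}$, where $1/2+\delta_0$ is the Hölder index in Assumption B.

**THEOREM 1.** *(1) (Dependent samples) Under Assumptions A, B and C,*
$$
RE(v_n)=-\frac{\sigma_{n,v}}{vf(v)}\,n^{-1/2}+O\bigg(\Big(\frac{\log^4n}{n}\Big)^{(1+\kappa)/2}\bigg),\qquad
RE(c_n)=-\frac{\sigma_{n,c}}{cp}\,n^{-1/2}+O\Big(\frac{\log^4n}{n}\Big). \tag{1}
$$
*In particular, the first remainder is $o(n^{-3/4})$, and the second is $o(n^{-3/4+\epsilon})$ for every $\epsilon\ge0$.*

*(2) (I.I.D. samples) Under Assumptions A1, B and C, (1) holds with $\sigma_{n,v}^2=p(1-p)$ and $\sigma_{n,c}^2=\operatorname{var}((v-L)^+)$.*

*Proof.* See E-Companion EC.2. □

### 2.2. The Idea of the Proof

Define
$$
T=F(v_n)-p,\qquad S=F_n(v)-p,\qquad R=T+S. \tag{2}
$$
Here $T$ is the quantile error on the uniform scale, $S$ is a centered sample average, and $R$ is the Bahadur remainder. Even for i.i.d. samples the $L^2$ norm of $R$ has exact order $n^{-3/4}$ (Duttweiler 1973). The triangle inequality therefore just fails to give the required $o(n^{-3/4})$.

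Instead we use the identity
$$
\operatorname{var}(T)-\operatorname{var}(S)=2\,\mathbb E(TR)-\mathbb E(R^2)-(\mathbb ER)^2, \tag{3}
$$
which follows from $S=R-T$ and $\mathbb ES=0$. Only the cross term needs a new estimate.

Up to a small error, $TR$ is an average over $i$ of a function of $L_i$ and the sample quantile. This function would have mean zero if its two arguments were independent. We make them almost independent by recomputing the quantile without the observations near time $i$. Up to logarithms, this moves the quantile by only $1/n$, and all three terms in (3) turn out to be $O(n^{-3/2})$.

## 3. Conclusion

Under Assumptions A, B and C, the relative error expansions follow from a uniform bound on interval counts and one deletion argument. Their remainders are smaller than those previously stated.

We have not tried to optimize the powers of $\log n$. Jiang and Kou also state an expansion for every moment of $v_n-v$ (their Theorem 4). Our proof bypasses that auxiliary result and does not reprove it.

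## Appendix A: Regularity Conditions

1. **Assumption A.** The sequence $(L_i)$ is strictly stationary with marginal density $f$, and $\alpha(k)\le c_\alpha\rho^k$ for some $c_\alpha>0$ and $\rho\in(0,1)$.
2. **Assumption A1.** The $L_i$ are i.i.d. with density $f$.
3. **Assumption B.** We have $vf(v)<0$. For some $c_H,\delta_0>0$, the bound $|f(x)-f(y)|\le c_H|x-y|^{1/2+\delta_0}$ holds for all $x,y$ near $v$.
4. **Assumption C.** For some $\delta>0$, $\mathbb E|L|^{2+\delta}<\infty$.

Assumption B implies $f(v)>0$ and $c<v<0$.

## References

Babu, G. J., Singh, K. 1978. On deviations between empirical and quantile processes for mixing random variables. *Journal of Multivariate Analysis* **8** 532–549.

Bahadur, R. R. 1966. A note on quantiles in large samples. *Annals of Mathematical Statistics* **37** 577–580.

Barber, R. F., Pananjady, A. 2025. Predictive inference for time series: why is split conformal effective despite temporal dependence? arXiv:2510.02471.

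Boucheron, S., Lugosi, G., Massart, P. 2013. *Concentration Inequalities*. Oxford University Press.

Davydov, Yu. A. 1968. Convergence of distributions generated by stationary stochastic processes. *Theory of Probability and Its Applications* **13** 691–696.

Duttweiler, D. L. 1973. The mean-square error of Bahadur's order-statistic approximation. *Annals of Statistics* **1** 446–453.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58** 13–30.

Jiang, H., Barber, R. F., Pananjady, A., Xie, Y. 2026. Leave a window out: modifying the jackknife for predictive inference in time series. arXiv:2605.30292.

Jiang, W., Kou, S. n.d. Simulating risk measures with estimated relative errors. Manuscript, National University of Singapore.

Jiang, W., Kou, S. 2021. Simulating risk measures via asymptotic expansions for relative errors. *Mathematical Finance* **31** 907–942.

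Lahiri, S. N., Sun, S. 2009. A Berry–Esseen theorem for sample quantiles under weak dependence. *Annals of Applied Probability* **19** 108–126.

Liu, J., Yang, X. 2012. The convergence rate and asymptotic distribution of the bootstrap quantile variance estimator for importance sampling. *Advances in Applied Probability* **44** 815–841.

Merlevède, F., Peligrad, M., Rio, E. 2009. Bernstein inequality and moderate deviations under strong mixing conditions. *IMS Collections* **5** 273–292.

Rio, E. 1993. Covariance inequalities for strongly mixing processes. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **29** 587–597.

Rockafellar, R. T., Uryasev, S. 2002. Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance* **26** 1443–1471.

Stein, C. 1972. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **2** 583–602.

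Sun, L., Hong, L. J. 2010. Asymptotic representations for importance-sampling estimators of value-at-risk and conditional value-at-risk. *Operations Research Letters* **38** 246–251.

Tikhomirov, A. N. 1980. On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory of Probability and Its Applications* **25** 790–809.

Yokoyama, R. 1980. Moment bounds for stationary mixing sequences. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete* **52** 45–57.

---

# E-Companion

Assumptions A, B and C are in force throughout, and $n$ is sufficiently large. Set
$$
\ell=\lceil\log^2n\rceil,\qquad \eta=\ell^2/n.
$$
The constants in $O(\cdot)$ and $\lesssim$ are nonrandom and depend only on $p$ and the law of the process. A quantity is *negligible* if it is $O(n^{-r})$ for every $r$. Both $e^{-\ell}$ and $\alpha(\ell)$ are negligible, and remain so after multiplication by any power of $n$.

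The variables $U_i=F(L_i)$ are uniform on $[0,1]$. Let $\mu_n$ be their empirical measure, and let $Q=U_{(\lceil np\rceil)}=F(v_n)$. Since $F$ is strictly increasing near $v$, we have $U_i\le p$ exactly when $L_i\le v$. The variables in (2) are thus
$$
T=Q-p,\qquad S=\mu_n[0,p]-p,\qquad R=T+S.
$$

## EC.1. Four Lemmas

The first lemma identifies the leading terms.

**LEMMA 1.** *Let $Y_i=g(L_i)\ge0$ with $\mathbb EY_1^{2+\delta}<\infty$. Put $\gamma(k)=\operatorname{cov}(Y_1,Y_{k+1})$ and $\sigma_n^2=\gamma(0)+2\sum_{k=1}^{n-1}\gamma(k)$. Then $\sigma_n=O(1)$ and*
$$
\operatorname{sd}\Big(\frac1n\sum_{i=1}^nY_i\Big)=\sigma_nn^{-1/2}+O(n^{-1}).
$$

*Proof.* For $k\ge1$, the covariance of $1_{\{Y_1>x\}}$ and $1_{\{Y_{k+1}>y\}}$ is bounded in absolute value by each of $\alpha(k)$, $P(Y_1>x)$ and $P(Y_1>y)$. Fix $a\in(1/(2+\delta),1/2)$. Taking a weighted geometric mean of these bounds and integrating over $x,y>0$ gives
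$$
|\gamma(k)|\le\alpha(k)^{1-2a}\Big(\int_0^\infty P(Y_1>x)^a\,dx\Big)^2 .
$$
The integral is finite by Markov's inequality, so $\sum_k k|\gamma(k)|<\infty$. Hence $\sigma_n=O(1)$, and the variance of the average is
$$
\frac{\sigma_n^2}{n}-\frac2{n^2}\sum_{k=1}^{n-1}k\gamma(k)=\frac{\sigma_n^2}n+O(n^{-2}).
$$
Now use $|\sqrt{x^+}-\sqrt{y^+}|\le\sqrt{|x-y|}$. □

Bernstein's inequality (see Boucheron, Lugosi and Massart 2013, Chapter 2) states that a binomial variable $X$ with mean $\lambda$ satisfies $P(|X-\lambda|\ge x)\le2\exp\{-x^2/(2\lambda+2x/3)\}$ for $x>0$. In particular,
$$
P\big(|X-\lambda|\ge\sqrt{2\lambda\ell}+\ell\big)\le2e^{-\ell}. \tag{ec.1}
$$
The second lemma transfers this bound to our sample. We write $|I|$ for the length of an interval $I$.

**LEMMA 2.** *There is an event $\Omega_n$, with $P(\Omega_n^c)$ negligible, on which every interval $I\subset[0,1]$, including a single point, satisfies*
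$$
\big|\mu_n(I)-|I|\big|\le\sqrt{2\eta|I|}+2\eta\le\tfrac12|I|+3\eta. \tag{ec.2}
$$

*Proof.* Fix $I$ and split $\{1,\dots,n\}$ into its $\ell$ residue classes modulo $\ell$. Let $\xi_1,\dots,\xi_m$ be the indicators $1_{\{U_i\in I\}}$ in one class, in time order. Replace $\xi_m,\xi_{m-1},\dots,\xi_1$, one at a time, by independent Bernoulli variables with mean $|I|$.

The pair $(\xi_1+\dots+\xi_{j-1},\xi_j)$ has at most $2n$ possible values. At each value, its probability differs from the product of the marginal probabilities by at most $\alpha(\ell)$. Each replacement therefore changes the probability of any event concerning the sum by at most $2n\alpha(\ell)$. Thus (ec.1) holds for $\xi_1+\dots+\xi_m$, with $\lambda=m|I|$ and with $2n^2\alpha(\ell)$ added on the right.

By Cauchy–Schwarz, the square roots of the class sizes sum to at most $\sqrt{\ell n}$. Adding over the classes and dividing by $n$, we obtain
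$$
\big|\mu_n(I)-|I|\big|\le\sqrt{2\eta|I|}+\eta
$$
outside an event of probability at most $2\ell(e^{-\ell}+n^2\alpha(\ell))$. Let $\Omega_n$ be the event that this bound holds for all closed intervals with endpoints in $\Gamma=\{0,1/n,\dots,1\}$. There are at most $(n+1)^2$ of them, so $P(\Omega_n^c)$ is negligible.

An arbitrary interval lies between two such intervals, the inner one possibly empty, whose lengths differ from its own by at most $2/n$. This adds at most $2/n+2\sqrt{\eta/n}=(2+2\ell)/n\le\eta$ to the bound. The last inequality in (ec.2) is the arithmetic-geometric mean inequality. □

The third lemma is Bahadur's representation on $\Omega_n$. For $t\in[0,1]$ define
$$
d_i(t)=1_{\{U_i\le t\}}-1_{\{U_i\le p\}}-(t-p),\qquad \bar d(t)=\frac1n\sum_{i=1}^nd_i(t).
$$
Then $\mathbb E\,d_i(t)=0$ for each fixed $t$. Put $M=|S|+\eta$.

**LEMMA 3.** *On $\Omega_n$,*
$$
|R+\bar d(Q)|\le2\eta,\qquad |T|\lesssim M\lesssim\sqrt\eta,\qquad R^2\lesssim\eta M,\qquad \frac1n\sum_{i=1}^n|d_i(Q)|\lesssim M.
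$$

*Proof.* We have $R+\bar d(Q)=\mu_n[0,Q]-p$. This lies in $[0,2\eta]$, because $\mu_n[0,Q)<p\le\mu_n[0,Q]$ and $\mu_n\{Q\}\le2\eta$ by (ec.2).

Let $J=(\min\{p,Q\},\max\{p,Q\}]$. Then $|J|=|T|$ and $\bar d(Q)=\pm(\mu_n(J)-|J|)$, so (ec.2) gives
$$
|R|\le\sqrt{2\eta|T|}+4\eta\le\tfrac12|T|+5\eta.
$$
Since $|T|\le|S|+|R|$, it follows that $|T|\le2|S|+10\eta\lesssim M$, and then $R^2\lesssim\eta M$. Applying (ec.2) to $[0,p]$ gives $M\lesssim\sqrt\eta$. Finally, $n^{-1}\sum_i|d_i(Q)|\le\mu_n(J)+|T|\lesssim M$, again by (ec.2). □

The fourth lemma bounds the cross term in (3).

**LEMMA 4.** $|\mathbb E(TR)|\lesssim\eta\,\mathbb EM$.

*Proof.* For each $i\le n$, delete the observations at time distance less than $\ell$ from $i$, and recompute the quantile on the grid:
$$
N_i(t)=\#\{j\le n:|j-i|\ge\ell,\ U_j\le t\},\qquad Q_i=\min\{t\in\Gamma:N_i(t)\ge np\}.
$$
The minimum exists because $N_i(1)\ge n-2\ell\ge np$. Put $Z_i=(Q_i-p)\,d_i(Q_i)$.

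*Step 1. The means $\mathbb EZ_i$ are negligible, uniformly in $i$.* Let $A$, $B$ and $A'$ be events determined by $(U_j)_{j\le i-\ell}$, by $U_i$, and by $(U_j)_{j\ge i+\ell}$, respectively. By the definition of $\alpha$, the number $P(A)P(B)P(A')$ is within $2\alpha(\ell)$ of $P(A\cap B\cap A')$ and within $\alpha(\ell)$ of $P(B)P(A\cap A')$. Hence $|\operatorname{cov}(1_B,1_{A\cap A'})|\le3\alpha(\ell)$.

For $t\in\Gamma$, split the event $\{Q_i\le t\}=\{N_i(t)\ge np\}$ according to the value of $\#\{j\le i-\ell:U_j\le t\}$. This writes it as a disjoint union of at most $n+1$ events of the form $A\cap A'$. Subtracting the indicators for consecutive grid points gives
$$
|\operatorname{cov}(1_B,1_{\{Q_i=t\}})|\le6(n+1)\alpha(\ell).
$$
Since $d_i(t)$ is a centered difference of two indicators of the form $1_B$,
$$
|\mathbb EZ_i|=\Big|\sum_{t\in\Gamma}(t-p)\operatorname{cov}\big(d_i(t),1_{\{Q_i=t\}}\big)\Big|\le12(n+1)^2\alpha(\ell).
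$$

*Step 2. On $\Omega_n$, $Q\le Q_i\le Q+9\eta$ for every $i$.* The lower bound holds because deletion only decreases counts. For the upper bound, Lemma 3 gives $Q+9\eta\le1$. By (ec.2), the interval $(Q,Q+8\eta]$ has empirical mass at least $8\eta-4\eta-2\eta=2\eta$. It therefore contains at least $2\ell^2$ observations, which is more than were deleted. So $N_i(Q+8\eta)\ge np$, and rounding up to the grid costs at most $1/n\le\eta$.

*Step 3. Comparison with $TR$.* Write
$$
Z_i-T\,d_i(Q)=(Q_i-Q)\,d_i(Q)+(Q_i-p)\big(d_i(Q_i)-d_i(Q)\big).
$$
On $\Omega_n$, Step 2 bounds the absolute value of the right side by
$$
9\eta\,|d_i(Q)|+(|T|+9\eta)\big(1_{\{Q<U_i\le Q+9\eta\}}+9\eta\big).
$$
The average of this bound over $i$ is $O(\eta M)$, by Lemma 3 and because $\mu_n(Q,Q+9\eta]\lesssim\eta$. Using also $\bar d(Q)=-R+O(\eta)$, we get
$$
\Big|TR+\frac1n\sum_{i=1}^nZ_i\Big|\lesssim\eta M\qquad\text{on }\Omega_n.
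$$
Off $\Omega_n$ the left side is bounded by a constant. Take expectations and apply Step 1. The negligible terms are absorbed, since $\eta\,\mathbb EM\ge n^{-2}$. □

## EC.2. Proof of Theorem 1

Bounds on $\Omega_n$ become $L^2$ bounds as follows. If $|W|\lesssim1+\sum_{i\le n}|L_i|$, then $\|W\|_{2+\delta}\lesssim n$, and Hölder's inequality gives
$$
\mathbb E\big(W^21_{\Omega_n^c}\big)\lesssim n^2P(\Omega_n^c)^{\delta/(2+\delta)}, \tag{ec.3}
$$
which is negligible. We also use $|\operatorname{sd}(X)-\operatorname{sd}(Y)|\le\|X-Y\|_2$. We now find the mean and standard deviation of each estimator.

**THEOREM 2 (VaR).** *Under Assumptions A, B and C,*
$$
\mathbb Ev_n=v+O(\sqrt\eta),\qquad \operatorname{sd}(v_n)=\frac{\sigma_{n,v}}{f(v)}\,n^{-1/2}+O\big(\eta^{(1+\kappa)/2}\big).
$$

*Proof.* Let $s=\operatorname{sd}(S)$, so that $\mathbb EM\le s+\eta$. Lemma 3 and the boundedness of $R$ give $(\mathbb ER)^2\le\mathbb E(R^2)\lesssim\eta(s+\eta)$. By (3) and Lemma 4,
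$$
|\operatorname{var}(T)-s^2|\lesssim\eta(s+\eta).
$$
It follows that $|\operatorname{sd}(T)-s|\lesssim\eta$. Indeed, if $s\ge\eta$ we divide by $\operatorname{sd}(T)+s$, and otherwise both standard deviations are $O(\eta)$. Lemma 1 with $Y_i=1_{\{L_i\le v\}}$, which equals $1_{\{L_i<v\}}$ almost surely, now yields
$$
\operatorname{sd}(T)=\sigma_{n,v}n^{-1/2}+O(\eta). \tag{ec.4}
$$

To return to the original scale, choose $r>0$ such that $f(x)\ge f(v)/2$ and $|f(x)-f(v)|\le c_H|x-v|^\kappa$ for $|x-v|\le r$. On $\Omega_n$ we have $|T|\lesssim\sqrt\eta$. Hence $F(v-r)<F(v_n)<F(v+r)$, and so $|v_n-v|<r$. From $T=\int_v^{v_n}f(x)\,dx$ we obtain, on $\Omega_n$,
$$
|v_n-v|\le\frac{2|T|}{f(v)}\lesssim\sqrt\eta,\qquad \Big|v_n-v-\frac T{f(v)}\Big|\lesssim|v_n-v|^{1+\kappa}\lesssim\eta^{(1+\kappa)/2}. \tag{ec.5}
$$
Since $|v_n|\le\sum_i|L_i|$, (ec.3) turns these bounds into $\|v_n-v\|_2\lesssim\sqrt\eta$ and $\|v_n-v-T/f(v)\|_2\lesssim\eta^{(1+\kappa)/2}$. The first gives the mean. The second, together with (ec.4) and $\kappa\le1$, gives the standard deviation. □

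**THEOREM 3 (ES).** *Under Assumptions A, B and C,*
$$
\mathbb Ec_n=c+O(\eta),\qquad \operatorname{sd}(c_n)=\frac{\sigma_{n,c}}p\,n^{-1/2}+O(\eta).
$$

*Proof.* Let $H(x)=x-\frac1{np}\sum_{i=1}^n(x-L_i)^+$. Then $c_n=H(v_n)$ and $\mathbb EH(v)=c$. For $x$ strictly between $v$ and $v_n$, the value $F_n(x)$ lies between $F_n(v)$ and $p$. Therefore
$$
|c_n-H(v)|=\frac1p\Big|\int_v^{v_n}\big(p-F_n(x)\big)\,dx\Big|\le\frac1p\,|v_n-v|\,|S|.
$$
On $\Omega_n$ this is $O(\eta)$, by Lemma 3 and (ec.5). Since $|S|\le1$, (ec.3) applies and gives $\|c_n-H(v)\|_2\lesssim\eta$. Lemma 1 with $Y_i=(v-L_i)^+$ gives $\operatorname{sd}(H(v))=\sigma_{n,c}/(p\sqrt n)+O(1/n)$. Both claims follow. □

*Proof of Theorem 1.* Since $v$ and $c$ are negative, Theorems 2 and 3 give
$$
\frac1{|\mathbb Ev_n|}=-\frac1v+O(\sqrt\eta),\qquad \frac1{|\mathbb Ec_n|}=-\frac1c+O(\eta).
$$
Multiply these by the corresponding standard deviations. The leading terms of the latter are $O(n^{-1/2})$ by Lemma 1, and $n^{-1/2}\sqrt\eta\le\eta$. Thus
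$$
RE(v_n)=-\frac{\sigma_{n,v}}{vf(v)}\,n^{-1/2}+O\big(\eta^{(1+\kappa)/2}\big),\qquad RE(c_n)=-\frac{\sigma_{n,c}}{cp}\,n^{-1/2}+O(\eta).
$$
As $\eta\sim n^{-1}\log^4n$ and $(1+\kappa)/2>3/4$, this proves part (1). Under Assumption A1, the mixing coefficients and the covariances at nonzero lags vanish, so part (2) is a special case. □
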